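# Data Augmentation for Incomplete Experiments With Arbitrary Independent Priors

Claude

*Autonomous unpublished manuscript*

In a complete orthogonal experiment with normal errors of known variance, effects that are independent a priori remain independent a posteriori. Missing observations destroy this factorization. With nonnormal priors, the posterior may then have a very large number of modes. O'Hagan suggested this as the setting in which the data augmentation algorithm of Tanner and Wong might prove its worth. This article gives a guarantee for the algorithm that holds for all proper independent priors at once. Errors are measured in $L_1$ and averaged over data generated from the Bayesian model.

Let $p$ be the number of effects and $\gamma<1$ the largest fraction of missing information. Let $\rho$ be the spectral norm of the off-diagonal part of the missing information matrix, and let $\Delta\ge2$ bound the number of effects aliased with any one effect. Suppose that $\rho\log\Delta/(1-\gamma)$ is below a small absolute constant. Then, from a start of bounded density relative to the posterior, an error $\varepsilon$ is reached in $O\{(p/\varepsilon)^{C\gamma/(1-\gamma)}\log(1/\varepsilon)\}$ iterations, where $C$ is absolute. Running the algorithm through noisier copies of the data removes the need for such a start, at polynomial cost.

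The exponent is correct up to the factor $C$. Some restriction on the design is necessary. Whether the factor $\log\Delta$ is necessary remains open.

KEY WORDS: Bayesian inference; Factorial design; Fraction of missing information; Ising model; Multimodal posterior; Weak Poincaré inequality.

## 1. INTRODUCTION

This article shows that, for a class of incomplete experiments, data augmentation calculates the posterior distribution in polynomially many iterations whatever independent priors are placed on the effects. The priors may be truncated, thick-tailed, or discrete. They may differ between effects and have any scale. The errors are normal with known variance, the effects must be estimable, and accuracy is averaged over the prior predictive distribution. The remaining condition, (2.3), involves only the design, and it does not involve the number of effects.

The article is arranged as follows. Section 2 describes the algorithm and uses a two-point prior to show what rate can be hoped for. Section 3 applies the main result to particular designs. Section 4 exhibits a design on which the algorithm fails. Section 5 contains the convergence theorems and their proofs. Section 6 explains how to start the iteration.

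Tanner and Wong (1987) gave a convergence theorem with an unspecified rate for starting densities of bounded ratio to the posterior. In the discussion, O'Hagan (1987) asked for problems in which their method has a real computational advantage. He proposed a designed experiment with many parameters, missing data, and independent nonnormal priors. Each iteration is then easy. The question is how many iterations are needed.

For a normal posterior, the rate is that of the EM algorithm of Dempster, Laird, and Rubin (1977); see Sahu and Roberts (1999). High-dimensional bounds are available under log-concavity (Ascolani and Zanella 2025). Ghosh and Clyde (2011) used augmentation to an orthogonal design for variable selection. Montanari and Wu (2024) analyzed an equivalent decomposition when the latent variable has a log-concave distribution. Their criterion is related to the spectral conditions of Bauerschmidt and Bodineau (2019) and Eldan, Koehler, and Zeitouni (2022).

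These criteria compare a spectral norm with the largest variance that a single coordinate can have under an exponential tilt. For a prior on $\{-a,a\}$ that variance is $a^2$, so no fixed nonorthogonal design satisfies them for all priors. Confining each effect to a plausible interval still leaves a variance of order $\log p$. The main work below is to replace this $\log p$ by $\log\Delta$. Kumar, Sarkar, Tian, and Zhu (2025, 2026) obtain samplers at all signal-to-noise ratios for particular spike-and-slab priors. They allow fewer observations than effects, a case not treated here.

Several ingredients are borrowed. Exchanging coordinates between two copies of a system is a standard device (Lebowitz 1974; Sheffield 2005). Bounding a posterior draw by the error of an estimator appears in Jalal, Karmalkar, Dimakis, and Price (2021). The covariance identity (5.3) and its use come from stochastic localization (Chen and Eldan 2022; Anari, Koehler, and Vuong 2024). Weak Poincaré inequalities (Röckner and Wang 2001) were applied to disordered systems by El Alaoui, Eldan, Gheissari, and Piana (2023), and to annealing by Huang, Mohanty, Rajaraman, and Wu (2024).

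The closest precedent for our main lemma is the work of Liu, Mohanty, Rajaraman, and Wu (2024). They separate the nearly tree-like neighborhoods of high-degree vertices in a random graph from a bulk of small spectral norm. Here the graph is arbitrary, and exceptional regions must be nested on many scales. The nesting is in the spirit of Fröhlich and Imbrie (1984), with an accounting modeled on Goemans and Williamson (1995).

## 2. THE BASIC ALGORITHM

Let $\theta\in R^p$ have a proper prior. Except in Theorem 1, its coordinates are independent, with distributions $\nu_1,\dots,\nu_p$. The observed and latent data are

$$y=X\theta+\epsilon_y,\qquad z=Z\theta+\epsilon_z,$$

where all errors are independent standard normal variables. The augmented experiment $x=(y,z)$ is orthogonal, and the effects are scaled so that $X^\top X+Z^\top Z=I$. Any normal regression of full column rank and known variance can be put in this form by rescaling and adding fictitious rows $Z$.

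The missing information is $J=Z^\top Z$. With matrix norms taken to be spectral norms, put

$$\gamma=\|J\|\in(0,1),\qquad \kappa=\frac1{1-\gamma},\qquad \omega=\frac{\gamma}{1-\gamma}.$$

The least squares estimate $\hat\theta$ based on $y$ has error covariance $(I-J)^{-1}\le\kappa I$. One iteration consists of two steps.

(a) *I Step.* Draw $z$ from $N(Z\theta,I)$ and form $\tilde\theta=X^\top y+Z^\top z$.

(b) *P Step.* Independently for each $j$, draw $\theta_j$ from the distribution proportional to $\exp\{-(\theta_j-\tilde\theta_j)^2/2\}\,\nu_j(d\theta_j)$.

We assume that these univariate draws can be made, and we count iterations.

Let $g_*$ be the posterior given $y$, and let $g_i$ be the distribution after $i$ iterations from $g_0$. With $\|\cdot\|_1$ denoting the $L_1$ distance between distributions, define

$$e_i(y)=\sup_{g_0}\frac{\|g_i-g_*\|_1}{\operatorname{ess\,sup}(dg_0/dg_*)},$$

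where the supremum is over starts of bounded ratio. The expectation $Ee_i$ is taken over the prior predictive distribution of $y$.

On $L_2(g_*)$ the transition operator is $Tf(\theta)=E\{E(f\mid x)\mid\theta,y\}$. It is self-adjoint, with $0\le T\le I$ (Liu, Wong, and Kong 1994). Its Dirichlet form is

$$D(f)=\langle f,(I-T)f\rangle=E\{\operatorname{var}(f\mid x)\mid y\}.\tag{2.1}$$

For every set $A$,

$$2\operatorname{cov}(1_A,T^i1_A\mid y)\le e_i\le 2\sup_{0\le f\le1}\operatorname{var}(T^{\lfloor i/2\rfloor}f\mid y).\tag{2.2}$$

The left inequality follows by taking $g_0=g_*(\cdot\mid A)$. For the right one, write $\int f\,d(g_i-g_*)=\operatorname{cov}(dg_0/dg_*,T^if\mid y)$, move $\lfloor i/2\rfloor$ factors of $T$ to the first argument, and apply the Cauchy–Schwarz inequality.

Let $J^\circ$ be $J$ with its diagonal set to zero, and put $\rho=\|J^\circ\|$, so that $\rho\le\gamma$. The *alias graph* joins $j$ and $k$ when $J^\circ_{jk}\ne0$. Let $\Delta$ be the larger of 2 and its maximum degree. Our condition on the design is

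$$\rho\log\Delta\le10^{-5}(1-\gamma).\tag{2.3}$$

### Two-Point Example

One might expect the error to decay like $\gamma^i$. Uniformly over priors, however, it can decay no faster than a power of $i$.

**Proposition 1.** Let $J=\gamma I$. There is a $c_\gamma>0$ such that, for each $i\ge1$, some independent prior gives

$$Ee_i\ge c_\gamma\min\{1,\;p\,i^{-1/\omega}(\log 10i)^{-1/2}\}.$$

*Proof.* Let $\theta_j=\pm a$ with equal probabilities, where $\exp(\gamma a^2/2)=10i$. The posterior log odds for effect $j$ are $2a\hat\theta_j/\kappa$. Call $j$ ambiguous if $|\hat\theta_j|\le\kappa/a$. These events are independent. Each has probability at least a constant, depending on $\gamma$, times

$$a^{-1}e^{-a^2/(2\kappa)}=a^{-1}(10i)^{-1/\omega}.$$

Let $j$ be ambiguous, let $f=1\{\theta_j=a\}$, and put $\pi=E(f\mid y)$. Then $\pi(1-\pi)\ge1/10$. If $\psi_\pm$ are the $N(\pm\sqrt\gamma\,a,1)$ densities,

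$$D(f)=\int\frac{\pi(1-\pi)\psi_+\psi_-}{\pi\psi_++(1-\pi)\psi_-}\le\frac14\int\sqrt{\psi_+\psi_-}=\frac1{40i}.$$

Since $I-T^i\le i(I-T)$, (2.2) gives $e_i\ge2(1/10-1/40)$ whenever some effect is ambiguous. ∎

Thus, for fixed $\gamma$ and small $\varepsilon$, a bound valid for all priors must allow $(p/\varepsilon)^{\omega-o(1)}$ iterations. The delay comes from rare effects whose posteriors have widely separated modes. When effects are aliased, such effects could reinforce one another and produce far longer delays. Condition (2.3) will be shown to prevent this.

## 3. FACTORIAL AND WEIGHING DESIGNS

Consider a $2^k$ factorial experiment, $k\ge2$, with $r>k$ replicates and all $p=2^k$ effects in the model. Suppose that $k$ replicates are each split into two blocks by confounding, with $k$ independent defining contrasts, and that one block from each is lost.

A lost block contributes $(I\pm\Pi)/(2r)$ to $J$, where $\Pi$ permutes the effects by multiplication with the defining contrast. The alias graph is the $k$-dimensional cube, which is connected. We have $\Delta=k$, $\gamma\le k/r$, and $\rho\le k/(2r)$, and the last quantity is the proportion of runs lost. Hence (2.3) permits the loss of a proportion of order $1/\log\log p$.

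Next let $p$ objects be the vertices of an $r$-regular bipartite graph. For each edge, either the sum or the difference of the two weights is measured. The information matrix is $rI+G$, where $G$ is a signed adjacency matrix. The signs can be chosen so that $\|G\|\le2\sqrt{r-1}$ (Marcus, Spielman, and Srivastava 2015). Augmenting the information to $(r+2\sqrt r)I$ gives $\gamma\le4/\sqrt r$, $\rho\le2/\sqrt r$, and $\Delta=r$. Condition (2.3) then holds for every $p$ once $r$ exceeds an absolute constant. A bounded number of observations per parameter therefore suffices for all independent priors.

For a completely arbitrary design and pattern of missing values, we can use only $\Delta\le\max(2,p)$. The condition then requires $\rho/(1-\gamma)$ to be of order $1/\log p$.

## 4. A DESIGN ON WHICH THE ALGORITHM FAILS

Bounded $\Delta$ and $\gamma<1$ are not enough by themselves.

**Proposition 2.** There are constants $\gamma_1<1$, $\Delta_1$, and $c>0$ with the following property. For infinitely many $p$, some design with $\gamma\le\gamma_1$ and $\Delta\le\Delta_1$ and some independent prior give $Ee_i\ge1/3$ for all $i\le e^{cp}$.

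*Proof.* Fix $k$ with $(8/k)\log(k+1)\le1/10$. We use the standard existence of expanders (see Sipser and Spielman 1996). For some $\alpha\in(0,1/10]$ and infinitely many $p$, there is a zero–one matrix $G$ with $p$ columns, 8 ones per column, and $k$ ones per row, such that any $s\le\alpha p$ columns have at least $s$ rows meeting them exactly once.

Before rescaling, let $\theta$ be uniform on $\{0,1\}^p$. Observe $y_1=aG\theta+\epsilon_1$ and $y_2=\theta/2+\epsilon_2$, where $a$ is a large constant. Augment the information to $(8ka^2+1/4)I$. This gives the bounds on $\gamma$ and $\Delta$.

Let $\Theta_y$ consist of those $\theta$ for which $G\theta$ differs from the rounded value of $y_1/a$ in fewer than $\alpha p/8$ rows. By expansion, the Hamming distance between two members of $\Theta_y$ is either below $\alpha p/4$ or above $\alpha p$. The first alternative is therefore an equivalence relation on $\Theta_y$. Put each point outside $\Theta_y$ in a class by itself.

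For large $a$, the Chernoff bound shows that, except with probability $e^{-2cp}$, the true $\theta$ lies in $\Theta_y$ and is at distance less than $\alpha p/8$ from the rounded augmented-data estimate. In a stationary run, each parameter draw paired with the preceding or following augmented data has the distribution of $(\theta,x)$. Hence the run remains in one class for $e^{cp}$ iterations with probability $1-o(1)$.

The mutual information between $\theta$ and $y$ is at most $p/10+p/32<p/7$. A Hamming ball of radius $\alpha p/4$ has prior probability at most $e^{-p/2}$. By Fano's inequality, two independent posterior draws share a class with probability at most $2/7+o(1)$.

Now form $A$ by including each class independently with probability $1/2$. The mean of $\operatorname{cov}(1_A,T^i1_A\mid y)$, over $A$ and $y$, is one quarter of the difference between the probabilities of sharing a class for the two kinds of pair. Thus (2.2) gives $Ee_i\ge5/14-o(1)$. ∎

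## 5. THEORETICAL DEVELOPMENT

We prove two results. Theorem 1 shows that the power in Proposition 1 is exact when the number of missing values is fixed. Theorem 2, the main result, allows any number of missing values under (2.3). Both rest on the following standard implication.

**Lemma 1.** Let $L\ge1$, and suppose that

$$\operatorname{var}(f\mid y)\le L\,D(f)+\eta(y)\quad\text{whenever }0\le f\le1.\tag{5.1}$$

Then $Ee_i\le2E\eta+\frac12\exp(-\lfloor i/2\rfloor/L)$.

*Proof.* Since $T^2\le T$,

$$\operatorname{var}(Tf\mid y)\le\operatorname{var}(f\mid y)-D(f)\le(1-1/L)\operatorname{var}(f\mid y)+\eta/L.$$

Iterate, noting that $0\le Tf\le1$, and apply (2.2). ∎

Let $(\theta,y,z)$ come from the model. Let $\theta'$ be a second posterior draw, independent of $(\theta,z)$ given $y$, and put

$$\bar\theta=(\theta+\theta')/2,\qquad d=(\theta-\theta')/2,\qquad W=(y,\bar\theta,|d_1|,\dots,|d_p|).$$

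Thus $W$ reveals the two values of each effect, but not which value belongs to which draw.

Given numbers $a_j\ge0$ and a symmetric matrix $Q$, a *spin distribution* with coupling $Q$ and field $h$ is a distribution of the form

$$\mu_h(\sigma)\propto\exp(\tfrac12\sigma^\top Q\sigma+h^\top\sigma),\qquad\sigma_j\in\{-a_j,a_j\}.\tag{5.2}$$

The diagonal of $Q$ is irrelevant. Let $\Lambda(a,Q)$ be the supremum over $h$ of the norm of the covariance matrix of $\mu_h$.

**Lemma 2.** (a) For every set $C$ of effects, $E\exp\{\sum_{j\in C}d_j^2/(4\kappa)\}\le2^{|C|/2}$.

(b) For an independent prior, the distribution of $d$ given $W$ is (5.2) with $a_j=|d_j|$, $Q=2J^\circ$, and $h=0$.

*Proof.* The pairs $(\theta,y)$ and $(\theta',y)$ have the same distribution. Hence $\xi=\theta-\hat\theta$ and $\xi'=\theta'-\hat\theta$ are each $N(0,(I-J)^{-1})$. Since $d=(\xi-\xi')/2$, convexity bounds the expectation in (a) by the corresponding expectation for $\xi$, which is at most $2^{|C|/2}$.

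For (b), the product of the two priors is unchanged when any $\theta_j$ is exchanged with $\theta'_j$. The product of the two likelihoods is a function of $(y,\bar\theta)$ times $\exp\{-d^\top(I-J)d\}$. The diagonal terms in this exponent are determined by $W$. ∎

We use the following identity from filtering theory, in the form employed in stochastic localization (Chen and Eldan 2022; Anari et al. 2024). Let $\sigma$ have a finitely supported distribution, and let $H$ be nonnegative definite. Observe $sH^{1/2}\sigma+\beta_s$, $s\ge0$, where $\beta$ is an independent Brownian motion. Write $\operatorname{cov}_s$ for covariance given the observations up to time $s$. Then, for functions $f_1$ and $f_2$ of $\sigma$,

$$\frac{d}{ds}E\operatorname{cov}_s(f_1,f_2)=-E\{\operatorname{cov}_s(f_1,\sigma)\,H\operatorname{cov}_s(\sigma,f_2)\}.\tag{5.3}$$

If $\sigma$ has a spin distribution with coupling $Q$, its conditional distribution at time $s$ has coupling $Q-sH$ and a random field.

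**Lemma 3.** For an independent prior and any $\Lambda_0>0$, (5.1) holds with

$$L=2e^{\gamma\Lambda_0},\qquad\eta(y)=\tfrac12\Pr\{\Lambda(a,2J^\circ)>\Lambda_0\mid y\},$$

where $a_j=|d_j|$.

*Proof.* We have $\operatorname{var}(f\mid y)=\frac12E[\{f(\theta)-f(\theta')\}^2\mid y]$. Given $W$, the draws $\theta$ and $\theta'$ have the same distribution. Therefore

$$\tfrac12E[\{f(\theta)-f(\theta')\}^2\mid W]\le\min\{2\operatorname{var}(f\mid W),\tfrac12\}.\tag{5.4}$$

Fix $W$ with $\Lambda(a,2J^\circ)\le\Lambda_0$. Observing $z$ amounts to observing $Zd+\epsilon_z$. This can be simulated from $Y=\sqrt\gamma\,d+N(0,I)$, by adding independent $N(0,I-ZZ^\top/\gamma)$ noise to $ZY/\sqrt\gamma$. Thus $z$ leaves at least as much expected variance as $Y$ does.

Apply (5.3) with $H=\gamma I$, which changes only the field. Since $|\operatorname{cov}_s(f,d)|^2\le\Lambda_0\operatorname{var}_sf$, integration over $0\le s\le1$ gives

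$$E\{\operatorname{var}(f\mid z,W)\mid W\}\ge e^{-\gamma\Lambda_0}\operatorname{var}(f\mid W).$$

Finally, $D(f)\ge E\{\operatorname{var}(f\mid z,W)\mid y\}$ by (2.1). Averaging (5.4) completes the proof. ∎

It remains to bound $\Lambda(a,Q)$ when some of the $a_j$ are large. This is a deterministic problem. Let the sites $j$ be the vertices of a finite graph, and write $w(C)=\sum_{j\in C}a_j^2$.

**Condition (W).** There are $K>0$ and $u\ge0$ such that $w(C)\le K|C|+u$ for every connected set $C$.

Put $b=18K$. Call a site *heavy* if $a_j^2>b$, and *light* otherwise. For a set $R$, let $\partial R$ be the set of sites of $R$ that have a neighbor outside $R$.

We enclose the heavy sites in nested blocks. The construction maintains a collection of disjoint connected sets, each of which is either *active* or a *block*. An active set $R$ has a *core* $R^*$, and each of its sites has an integer *height*. Initially, each heavy site is an active set, is its own core, and has height 0. Round $t=1,2,\dots$ has three steps.

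1. Form the connected components of the union of the collection. Call a component a *group* if it contains an active set. Give height $t-1$ to all sites of each block of the collection that lies in a group.

2. Add to each group all adjacent sites, giving them height $t$. These *new sites* lie outside the collection, so they are light. Unite groups that are linked through common new sites. The resulting sets are active and replace their constituents. The core of each is the union of the cores of its previously active constituents. Cores of absorbed blocks are not included.

3. Each active set with $w(R^*)\le2^tb$ becomes a block of *rank* $t$.

The threshold doubles in each round, so eventually no active set remains. By induction, the boundary of a set formed in round $t$ consists of new sites of that round. Consequently, a block $B$ of rank $t$, with the heights it had when formed, has the following properties.

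(B1) $2^{t-1}b<w(B^*)\le2^tb$.

(B2) The set $B\setminus B^*$ is a disjoint union of blocks of lower rank and of *single* light sites. Height is constant on each of these blocks and changes by at most 1 along an edge in $B$.

(B3) The neighbors of $B^*$ outside $B^*$ are single sites of height 1. The sites of $\partial B$ are single sites of height $t$.

**Lemma 4.** Under Condition (W), every block has $w(B^*)\le2u$.

*Proof.* Define the *cost* of a set $C$ to be $K|C|-w(C)$. Put

$$\lambda_t=1-\frac Kb\Big(1+\sum_{s=1}^t\frac{2s}{2^{s-1}}\Big)\ge1-\frac{9K}{b}=\frac12 .$$

We claim the following. If $R$ is formed in round $t$ and any $n$ of its sites are marked, repetitions allowed, then some connected $C\subseteq R$ contains $R^*$ and the marks and satisfies

$$\operatorname{cost}(C)\le Ktn-\lambda_tw(R^*).\tag{5.5}$$

The lemma follows from the case $n=0$, since (W) says that every connected set costs at least $-u$.

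The claim is immediate for the initial sets, with $t=0$. Suppose that it holds before round $t$. The set $R$ is divided into *pieces*: previously active sets $R_1,\dots,R_v$, blocks absorbed in this round, and new sites.

Choose a spanning tree of the bipartite graph joining the groups in $R$ to their new sites. There are at most $v$ groups, so at most $v-1$ new sites fail to be leaves. Replace each group by a spanning tree of its pieces, and root the resulting tree at $R_1$. Retain the smallest subtree containing all the $R_l$ and all the marked pieces. It contains at most $n+v$ new sites.

For each retained tree edge, choose a graph edge realizing it and mark both ends. For a retained piece, let $k$ be the number of its original marks plus the number of its children. A piece other than the root now has $k+1$ marks. Choose a connected subset within each retained piece, as follows.

- A block of rank $s\le t-1$ has $k\ge1$. By (B1), half of its core weight is at least $2Ks$. By induction, its cost is at most $Ks(k+1)-2Ks\le K(t-1)(k-1)$.
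- A new site has $k\ge1$. Its cost is at most $K\le K(t-1)(k-1)+K$.
- A set $R_l$ with $l>1$ costs at most $K(t-1)(k-1)+2K(t-1)-\lambda_{t-1}w(R_l^*)$.
- The root costs at most $K(t-1)k-\lambda_{t-1}w(R_1^*)$.

The union $C$ of these subsets is connected. The root's $k$, added to the values $k-1$ of all the other retained pieces, equals $n$. Hence

$$\operatorname{cost}(C)\le Ktn+\sum_{l=1}^v\{2Kt-\lambda_{t-1}w(R_l^*)\}.$$

Each $R_l$ was still active, so $w(R_l^*)>2^{t-1}b$. This proves (5.5). ∎

The next lemma is a spectral condition in which the largest squared spin is replaced by an average over connected sets.

**Lemma 5.** Suppose that Condition (W) holds, that $Q$ is supported on the edges of the graph, and that $K\|Q\|\le1/1800$. Then

$$\Lambda(a,Q)\le27K+20u.$$

*Proof.* Write $q=\|Q\|$, so that $qb\le1/100$. Let $P_C$ denote projection onto the coordinates in $C$. A spin distribution on a set of sites will have the restriction of $Q$ as its coupling, unless another is stated, and an arbitrary field.

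We show by induction on $t$ that the covariance matrix $A$ of every spin distribution on a block $B$ of rank $t$ satisfies

$$\|AP_{\partial B}\|\le2b,\qquad\|A\|\le5\cdot2^tb.\tag{5.6}$$

The first bound says that a block, seen from outside, behaves like a light site.

*Step 1: Joining pieces.* Let $U$ be a disjoint union of single light sites and blocks satisfying (5.6). Let $P$ project onto the single sites and the boundaries of these blocks. Let $\phi$ be an integer-valued function on $U$ that is constant on each piece and changes by at most 1 along an edge. Put $\Phi=\operatorname{diag}(2^{\phi(j)})$.

Let $Q_1$ consist of the entries of $Q$ that join different pieces of $U$. Then $Q_1=PQ_1P$ and $\|Q_1\|\le2q$. The matrix $H=Q_1+2qP$ is therefore nonnegative definite, with $H=PHP$ and $\|H\|\le4q$.

Split $H$ into three matrices according as $\phi(j)-\phi(k)$ is $-1$, $0$, or $1$. Each is an orthogonal sum of submatrices of $H$, so each has norm at most $4q$. It follows that

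$$\|\Phi H\Phi^{-1}\|\le(\tfrac12+1+2)4q=14q.$$

For $0\le s\le1$, let $A_s$ denote a covariance matrix for the coupling $Q-sQ_1$ on $U$. Starting (5.3) from this distribution gives

$$A_s=EA_1+\int_s^1E(A_rHA_r)\,dr,\tag{5.7}$$

where the matrices on the right have random fields. Let $\alpha(s)$ be the supremum over fields of $\|\Phi A_sP\Phi^{-1}\|$. It is bounded, because the spins are bounded. At $s=1$ the pieces are independent, so $\alpha(1)\le2b$. Since $H=PH$, (5.7) yields

$$\alpha(s)\le2b+14q\int_s^1\alpha(r)^2\,dr.$$

Comparison with the corresponding differential equation gives

$$\alpha(s)\le\frac{2b}{1-28qb}\le3b.\tag{5.8}$$

This holds in particular for $\phi=0$. The integral in (5.7) therefore has norm at most $4q(3b)^2\le b/2$. If $P_0$ projects onto the single sites, we conclude that

$$\|A_0P_0\|\le\tfrac32b,\qquad\|A_0\|\le\sup_h\|A_1\|+\tfrac12b.\tag{5.9}$$

*Step 2: Releasing the core.* Let $B$ have rank $t$, and assume (5.6) for lower ranks. By (B2), Step 1 applies to $U=B\setminus B^*$, with $\phi$ equal to the height.

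Conditioning on the core spins $\sigma_*$ adds $v=Q_{U,B^*}\sigma_*$ to the field on $U$. Writing $w_*=w(B^*)$, we have $|v|\le q\sqrt{w_*}$. By (B3), $v$ is supported on single sites of height 1.

Let $m(v)$ be the mean on $U$ when $v$ is added to the field. The derivative of the mean with respect to the field is the covariance matrix. Integrating along the segment from $0$ to $v$ and using (5.8), first with $\phi=0$ and then with the height, gives

$$|m(v)-m(0)|\le3bq\sqrt{w_*},\qquad|P_{\partial B}\{m(v)-m(0)\}|\le6bq\,2^{-t}\sqrt{w_*}.$$

Apart from a constant vector, $E(\sigma\mid\sigma_*)$ equals $Y=(\sigma_*,\,m(v)-m(0))$, and $|Y|^2\le2w_*$. By the Cauchy–Schwarz inequality and (B1),

$$\|\operatorname{cov}Y\|\le2^{t+1}b,\qquad\|(\operatorname{cov}Y)P_{\partial B}\|\le6\sqrt2\,bq\,2^{-t}w_*\le\tfrac12b.$$

Now $A=E\operatorname{cov}(\sigma\mid\sigma_*)+\operatorname{cov}Y$. The sites of $\partial B$ are single, so (5.9) gives $\|AP_{\partial B}\|\le2b$. It also gives

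$$\|A\|\le5\cdot2^{t-1}b+\tfrac12b+2^{t+1}b\le5\cdot2^tb.$$

This establishes (5.6). For $t=1$ there are no blocks of lower rank, so the same argument starts the induction.

*Step 3: The whole graph.* The graph is a disjoint union of the final blocks and single light sites. By Lemma 4 and (B1), every rank that occurs satisfies $2^tb\le4u$. Step 1 and (5.6) now give $\Lambda(a,Q)\le\max(b,20u)+b/2\le27K+20u$. ∎

The convergence theorems follow.

**Theorem 1.** Suppose that $z$ has $\ell$ coordinates and that $\gamma<1$. For every proper prior, independent or not, and every $v>0$,

$$Ee_i\le2\Pr(\chi^2_\ell>v)+\tfrac12\exp(-\lfloor i/2\rfloor/L),\qquad L=2(1+\omega v)^{1/2}e^{\omega v/2}.$$

In particular, for fixed $\ell$ and $\gamma$, we have $Ee_i\le i^{-(1-\gamma)/\gamma+o(1)}$, uniformly over priors and designs.

*Proof.* Let $W'$ consist of $y$ and the unordered pair $\{\theta,\theta'\}$. Given $W'$, the two candidates for $\theta$ are equally likely, and $\operatorname{var}(f\mid y)=2E\{\operatorname{var}(f\mid W')\mid y\}$.

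Put $s=|Zd|^2$, and let $\psi_\pm$ be the $N(\pm\sqrt s,1)$ densities. Observing $z$ multiplies the variance given $W'$, on average, by

$$\int\frac{2\psi_+\psi_-}{\psi_++\psi_-}=e^{-s/2}E\operatorname{sech}(\sqrt s\,N)\ge e^{-s/2}(1+s)^{-1/2}.$$

Here $N$ is standard normal, and we used $\cosh t\le e^{t^2/2}$. As in Lemma 3, (5.1) follows with $\eta=\frac12\Pr(s>\omega v\mid y)$.

In the notation of Lemma 2, $s\le\max(|Z\xi|^2,|Z\xi'|^2)$. Each of these two variables is stochastically at most $\omega\chi^2_\ell$. Lemma 1 gives the first assertion. For the second, choose $v$ so that $L=i/(\log i)^2$. ∎

Proposition 1 with $p=1$ shows that this exponent cannot be improved. The number of iterations required by Theorem 1, however, grows exponentially with $\ell$. Independence of the priors removes that growth.

**Theorem 2.** Suppose that $\gamma<1$ and that the design satisfies (2.3). For every proper independent prior and every $0<\delta\le1/2$,

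$$Ee_i\le2\delta\quad\text{whenever}\quad i\ge2+4\Big(\frac p\delta\Big)^{512\,\gamma/(1-\gamma)}\log\frac1\delta .$$

*Proof.* Take $a_j=|d_j|$ on the alias graph, and put

$$K=16\kappa\log\Delta,\qquad u=4\kappa\log(p/\delta).$$

By Lemma 2(a) and Markov's inequality, a given set of $n$ sites has weight above $Kn+u$ with probability at most $2^{n/2}\Delta^{-4n}\delta/p$. There are at most $p\Delta^{2n}$ connected sets of size $n$, since each is traced by a walk around a spanning tree. Thus Condition (W) fails with probability at most

$$\delta\sum_{n\ge1}(\sqrt2/\Delta^2)^n\le\delta.$$

By (2.3), $K\|2J^\circ\|=32\kappa\rho\log\Delta\le1/1800$. Since $\Delta\le p/\delta$, Lemma 5 shows that, whenever (W) holds,

$$\Lambda(a,2J^\circ)\le432\kappa\log\Delta+80\kappa\log(p/\delta)\le512\kappa\log(p/\delta).$$

Lemma 3 gives (5.1) with $L=2(p/\delta)^{512\omega}$ and $E\eta\le\delta/2$. Apply Lemma 1. ∎

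*Remark 1.* By Markov's inequality, the conclusion gives $e_i(y)\le\sqrt{2\delta}$ outside a set of prior predictive probability $\sqrt{2\delta}$. No bound can hold for all priors and all data together. In the two-point example, take $\hat\theta_1=0$ and let $a\to\infty$.

*Remark 2.* Exponents of order $\gamma/(1-\gamma)$ are unavoidable by Proposition 1, whose design satisfies (2.3). The numerical constants have not been optimized, and they are too conservative for choosing a run length in practice.

*Remark 3.* We have not determined whether a sufficiently small constant $\gamma$ is enough for every design. In particular, Theorem 2 does not cover densely aliased designs in which $\rho$ remains constant as $p$ grows.

## 6. PRACTICAL IMPLEMENTATION OF THE ALGORITHM

Theorem 2 supposes a start of bounded ratio to the posterior. This requirement can be removed by adding noise to the data until the experiment becomes orthogonal, and then withdrawing the noise in stages.

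For $k=0,\dots,p$, define

$$c_k=1-\gamma+\frac{k\gamma}{p},\qquad J_k=\frac{k}{pc_k}J,\qquad S_k=c_k(I-J_k).$$

Then $S_0=(1-\gamma)I$ and $S_p=I-J$. The increment $H=S_k-S_{k-1}=(\gamma I-J)/p$ is nonnegative definite.

(a) Set $\hat\theta^{(p)}=\hat\theta$. For $k=p,\dots,1$, obtain $\hat\theta^{(k-1)}$ by adding independent $N(0,S_{k-1}^{-1}-S_k^{-1})$ noise to $\hat\theta^{(k)}$.

(b) Draw $\theta$ from the posterior given $\hat\theta^{(0)}$, which has independent coordinates.

(c) For $k=1,\dots,p$, perform $i$ iterations for the data $\hat\theta^{(k)}$. The I step sets

$$\tilde\theta=\hat\theta^{(k)}+J_k(\theta-\hat\theta^{(k)})+N(0,J_k/c_k),$$

and the P step uses the univariate likelihoods $\exp\{-c_k(\theta_j-\tilde\theta_j)^2/2\}$.

**Theorem 3.** There is an absolute constant $C$ with the following property. Suppose that $\gamma<1$, that (2.3) holds, and that the prior is proper and independent. If $0<\varepsilon\le1/2$ and

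$$i\ge C(1+\omega)(p/\varepsilon)^{C\omega(1+\omega)}\log(p/\varepsilon),$$

then the distribution $g$ of the final draw, given $y$, satisfies $E\|g-g_*\|_1\le\varepsilon$. The procedure uses $pi$ iterations in all.

*Proof.* Given $\theta$, the vector $\hat\theta^{(k)}$ is $N(\theta,S_k^{-1})$. Stage $k$ is therefore the algorithm of Section 2 for the parameter $\sqrt{c_k}\,\theta$, with missing information $J_k$. Since $k/(pc_k)\le1$, Theorem 2 applies at every stage with the original value of $\omega$.

Let $\pi_k$ be the posterior at stage $k$, let $e_i^{(k)}$ be the corresponding error, and put $h_k=d\pi_{k-1}/d\pi_k$. For any $M>0$, split $h_k$ into $\min(h_k,M)$ and the remainder. This shows that $i$ iterations started from $\pi_{k-1}$ end within $Me_i^{(k)}+2\pi_{k-1}(h_k>M)$ of $\pi_k$. Iterations do not increase $L_1$ distances, and neither does averaging over the added noise. Hence

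$$E\|g-g_*\|_1\le\sum_{k=1}^p\{M\,Ee_i^{(k)}+2E\pi_{k-1}(h_k>M)\}.\tag{6.1}$$

Given $\theta$, the statistic $\zeta=S_k\hat\theta^{(k)}-S_{k-1}\hat\theta^{(k-1)}$ is $N(H\theta,H)$ and is independent of $\hat\theta^{(k-1)}$. Its likelihood is $\mathcal L(\theta)=\exp(\zeta^\top\theta-\theta^\top H\theta/2)$. Let $\theta'$ be a fresh draw from $\pi_{k-1}$. Then

$$h_k(\theta')=U_1U_2,\qquad U_1=\frac{\int\mathcal L\,d\pi_{k-1}}{\mathcal L(\theta)},\qquad U_2=\frac{\mathcal L(\theta)}{\mathcal L(\theta')},$$

and $EU_1=1$. Given $\theta$ and $\theta'$, the variable $\log U_2$ is $N(v/2,v)$, where $d=(\theta-\theta')/2$ and $v=4d^\top Hd\le4\gamma|d|^2/p$.

Put $s=\min\{1,1/(16\omega)\}$. Since $S_{k-1}^{-1}\le\kappa I$, Lemma 2(a) applies to this $d$. With Jensen's inequality it gives

$$EU_2^s\le Ee^{sv}\le E\exp\{|d|^2/(4\kappa p)\}\le\sqrt2.$$

The Cauchy–Schwarz inequality now yields $Eh_k(\theta')^{s/2}\le2$. Therefore $E\pi_{k-1}(h_k>M)\le2M^{-s/2}$.

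Take $M=(8p/\varepsilon)^{2/s}$, and apply Theorem 2 with $\delta=\varepsilon/(4pM)$. Each of the two sums in (6.1) is then at most $\varepsilon/2$. Since $p/\delta\le(8p/\varepsilon)^{4+32\omega}$, the stated number of iterations suffices. ∎
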